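# The Long-Run Security of Fuzzy Commitment and Linear Secure Sketches with Threshold Tests and Noisy Enrollments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user enrolls independently noisy readings of one uniform $n$-bit biometric at $L+1$ devices. Each reading has bit error rate $p$, and each device accepts every probe within distance $\tau n$ of its reading, where $p<\tau<1/2$. A computationally unbounded adversary obtains all keys and the data of $L$ devices. We ask whether enrollment noise can replace linear independence among the codes in protecting the remaining device. If the successful attack rate is $2^{-\lambda}$, we call $(L+1)\lambda/n$ the total security.

For fuzzy commitment with arbitrary codes, and for linear secure sketches, we prove that the best total security tends to exactly $1-h_b(\tau)$ as $L\to\infty$ with $L=o(n)$. The limit does not depend on $p$, and no decodability assumption is needed. When $2p(1-p)>\tau$, the best total security first rises above this value and then returns to it. For arbitrary encoders and large $n$, we determine the height of the peak up to an absolute constant factor. We do the same for the long-run value when $(1-2\tau)/(1-2p)$ is below an absolute constant.

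## I. Introduction

A person has few biometrics and may enroll them at many devices over a lifetime. Some of these devices will be compromised. Each compromise reveals something about a secret that cannot be replaced, and so weakens the other enrollments. A designer therefore needs to know how many compromises one biometric can survive.

Fuzzy commitment [2] and secure sketches [3] limit the damage by storing an offset or a syndrome in place of the enrollment. Wang, Rane, Draper and Ishwar [1] studied networks of such devices. In their model each device takes its own noisy reading, uses its own linear code, and authenticates by a Hamming threshold test. They related the probability of a successful attack to the number of parity checks of the target that are linearly independent of the compromised ones. For noiseless enrollments and good codes this suggests a budget. About $nh_b(\tau)$ checks are spent on error correction, and $n(1-h_b(\tau))$ remain to be shared among the devices.

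With noisy enrollments, counting dimensions is no longer justified. Every reading brings fresh entropy, and linearly dependent matrices can produce nearly independent syndromes (Example 2 below). It is natural to ask whether this entropy lengthens the life of the biometric.

We show that, for these systems, noise helps against a bounded number of compromises and gives no first-order gain against many. Our main result, Theorem 2, covers fuzzy commitment with any codes, including nonlinear, randomized and undecodable ones, under the threshold test. For every $p<\tau$, the best design keeps $\lambda$ bits of security through
$$(1+o(1))\,\frac{n(1-h_b(\tau))}{\lambda}$$
compromises, provided $1\ll\lambda\ll n$. In contrast, two devices can already exceed the budget when $2p(1-p)>\tau$ (Theorem 1). The excess can be an arbitrarily large factor. We find its order for all encoders that tolerate $\tau n$ errors (Theorem 3). When the threshold is much closer to $1/2$ than $p$ is, all such encoders eventually return to within a constant factor of the budget (Theorem 4).

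Reuse of a biometric has been studied from several directions. Boyen [4] and Simoens, Tuyls and Preneel [5] consider recovering or linking biometrics from several sketches. Lai, Ho and Poor [6] characterize key rates and leakage when the systems share one enrollment. Kusters and Willems [7] and Günlü [8] study key generation from a fixed number of separately noisy enrollments. A bound on key rate does not by itself produce an accepted probe, which is what our adversary needs.

Impersonation exponents for a single device are studied in [9], [10]. Kang, Cao and Liu [11] find the exponent for an uncompressed enrollment when the adversary has memoryless side information. Here the side information consists of many coded templates chosen by the designer. We know of no earlier tight bound for a growing number of independently noisy enrollments.

Section II gives the model and the performance metrics. Section III constructs systems. Section IV gives the attacks that limit them, and Section V concludes. Proofs are in the appendices.

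## II. A Framework for Repeated Compromise

### A. Model of Multiple Biometric Systems

We use the measurement model of [1]. The ground truth $X$ is uniform on $\{0,1\}^n$. Device $j$ observes $A_j=X\oplus E_j$, where the $E_j$ are independent vectors of i.i.d. Bernoulli($p$) bits. We write $d$ for Hamming distance, $h_b$ for binary entropy, and $a*b=a(1-b)+b(1-a)$. Information is measured in bits.

**Enrollment:** Device $j$ stores a finite-valued function $S_j$ of $A_j$ and its own independent randomness. We call it an *offset device* if
$$S_j=(Q_j,\;A_j\oplus Z_j),$$
where $(Q_j,Z_j)$ has any distribution and is independent of everything else. This is fuzzy commitment with codeword $Z_j$. The side data $Q_j$ may hold, for instance, a randomly chosen code or a hash of $Z_j$.

We also count a linear secure sketch $HA_j$ as an offset device. If $Z_j$ is uniform on $\ker H$, then $A_j\oplus Z_j$ determines $HA_j$ and can be sampled from it, so the two are equivalent.

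**Authentication:** The device accepts or rejects a probe $C$ as a function of $(C,S_j)$. Fix $0\le p<\tau<1/2$. The device is *tolerant* if it always accepts every $C$ with $d(C,A_j)\le\tau n$. Let $\mathcal A_j$ be the set of enrollments consistent with $S_j$. A tolerant device must accept whenever $d(C,\mathcal A_j)\le\tau n$.

The threshold test of [1] accepts exactly these probes, so it is tolerant for every code. A legitimate probe with error rate $\alpha$ is rejected with exponentially small probability if $p*\alpha<\tau$. We do not assume that the device can recover $A_j$.

As in [1, Thm. 6], the adversary knows any smart card keys. We therefore omit them.

### B. Performance Metrics

1. **Successful attack rate.** For a set $\mathcal T$ of compromised devices and $j\notin\mathcal T$, let $P_{SA}(j,\mathcal T)$ be the largest probability that device $j$ accepts a probe computed from $(S_i)_{i\in\mathcal T}$.

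2. **Security level.** A design with $L+1$ devices is *$(L,\lambda)$-secure* if $P_{SA}(j,\mathcal T)\le2^{-\lambda}$ for all such $j$ and $\mathcal T$. Let $\lambda_{\rm all}(n,L)$ be the supremum of $\lambda$ over tolerant designs. Let $\lambda_{\rm off}(n,L)$ be the supremum over tolerant offset designs.

3. **Total security.** For either class, let
$$\Sigma(L)=\limsup_{n\to\infty}\frac{(L+1)\lambda(n,L)}{n}.$$

Our upper bounds also apply to larger networks, by restriction to any $L+1$ devices. Throughout,
$$c=1-h_b(\tau),\qquad \rho=1-2p,\qquad \theta=1-2\tau .$$
We often use the standard estimate
$$x^2/2\le 1-h_b\big((1-x)/2\big)\le x^2,\qquad |x|\le1, \tag{1}$$
which gives $\theta^2/2\le c\le\theta^2$. A uniformly random probe lands within $\tau n$ of $A_j$ with probability $2^{-nc-o(n)}$, so
$$\lambda_{\rm all}(n,L)\le nc+o(n). \tag{2}$$

## III. System Constructions

### A. Shared and Private Parity Checks

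Our designs have the shape considered in [1, Ex. 4]. Device $j$ stores $(H_0A_j,G_jA_j)$ and uses the threshold test. The matrix $H_0$ is shared, and the rows of all the $G_j$ are linearly independent modulo its row space. We choose $H_0$ by the following form of the Zyablov–Pinsker list decoding argument [12].

**Lemma 1.** *Let $m\le n$, $b\ge0$ and $g>0$, and let $a\ge(b+1)n/g$ be an integer. Consider at most $2^{bn}$ subsets of $\{0,1\}^n$, each of size at most $2^{m-g}$. There is an $m\times n$ binary matrix under which at most $2^a$ points of any one subset share a syndrome.*

The proof is in Appendix A. Let $q_L$ be the least error probability in guessing a bit of one enrollment from the same bit of $L$ others. Majority vote attains it, and $q_1=q_2=2p(1-p)$. We write $D(\tau\|q)$ for the divergence between Bernoulli distributions.

**Theorem 1.** *Linear secure sketches with the threshold test achieve the following.*

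*(i) For all $n\ge1$ and $L\ge0$,*
$$\lambda_{\rm off}(n,L)\ge\frac{nc}{L+1}-2\sqrt{\frac n{L+1}}-3 .$$

*(ii) If $L\ge1$ and $q_L>\tau$, then*
$$\Sigma_{\rm off}(L)\ge c+L\,D(\tau\|q_L).$$

The proof is in Appendix B. Part (i) and (2) give $\Sigma_{\rm off}(0)=c$. In part (ii), $D(\tau\|q_L)$ is the deception exponent of [11] against an adversary who holds $L$ raw enrollments. Unlike a private parity check, this protection is available to every device at once.

### B. The Effect of Enrollment Noise

**Example 1** (exceeding the budget). Let $p=0.25$ and $\tau=0.27$. Then $c\approx0.159$, while Theorem 1(ii) gives $\Sigma_{\rm off}(2)>0.229$.

**Example 2** (dependent matrices, independent data). Let $m=n/3$, $p=\alpha=0.03$ and $\tau=0.06$, so that $p*\alpha<\tau$ and $h_b(\tau)<m/n$. Draw $m\times n$ matrices $H_1,H_2$ uniformly. Put $H_3=H_1\oplus H_2$ and $S_j=H_jA_j$. Then
$$S_1\oplus S_2\oplus S_3=H_1(E_1\oplus E_3)\oplus H_2(E_2\oplus E_3).$$
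The right side is a random linear hash of an i.i.d. source whose entropy exceeds $0.56n$. On its typical set, this source has min-entropy $m+\Omega(n)$. By the leftover hash lemma [13], the hash is within $o(1)$ of uniform in total variation for almost all choices of the matrices.

For almost all choices the $2m$ rows of $H_1,H_2$ are also linearly independent. Then $(S_1,S_2)$ is independent of the noise vectors, so $S_3$ is nearly uniform given $(S_1,S_2)$. Hence
$$P_{SA}(3,\{1,2\})\le2^{nh_b(\tau)-m}+o(1)\to0 .$$

Theorem 6(ii) of [1] asserts that this probability tends to one, so that statement does not hold as written. Its proof compares several independent noise vectors with a single noise vector of the same level, and the comparison fails once syndromes are added. A bound for noisy enrollments needs a different attack.

## IV. Limits on Reusability

### A. Attacks with Hints

We first give the adversary a hint $U$ about the biometric. The following lemma shows that the information in the hint is paid for only once, however many devices it opens.

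**Lemma 2.** *In an $(L,\lambda)$-secure design, let $V$ be the data of $\ell\le L$ devices. Let $U$ be finite-valued, with $(V,U)$ independent of the other devices given $X$. Suppose that each other device accepts, with probability at least $\pi$, some probe computed from $(V,U)$ and fresh randomness. Then*
$$(L+1-\ell)(\pi\lambda-1)\le I(X;U\mid V).$$

The obvious hint is a legitimate probe. It gives only $\Sigma_{\rm all}(L)\le1-h_b(\alpha)$, where $p*\alpha=\tau$. This bound tends to one as $p$ approaches $\tau$. To reach $c$, the hint must be as weak as a reading of $X$ with error rate $\tau$. For $p>0$, such a reading is too noisy to serve as a probe.

We need two further tools. The first is the conditioning argument of [14], [15].

**Lemma 3.** *For any design and $1\le\ell\le L$, there are $\ell$ devices whose data $V$ satisfy $I(X;S_j\mid V)\le n/\ell$ for every other $j$.*

The second splits a distribution into concentrated parts, in the manner of Austin [16] and Eldan [17]. We need concentration only after noise is added, but the leading constant in the information cost matters. A function on $\{0,1\}^n$ is *Lipschitz* if flipping one bit changes it by at most one.

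**Lemma 4.** *Let $X$ have any distribution on $\{0,1\}^n$, let $0\le t<1/2$, and let $0<\delta<1$. There is a finite-valued $U$ with the following properties.*

*(i) $I(X;U)\le n(1-h_b(t))/(1-\delta)$.*

*(ii) Let $W$ be an independent i.i.d. Bernoulli($t$) vector. Conditionally on any value of $U$, every Lipschitz $f$ satisfies*
$$\Pr\big[f(X\oplus W)-\mathbb E f(X\oplus W)\ge\zeta n\big]\le e^{-2\delta\zeta^2n}\qquad(\zeta>0).$$

Lemmas 2 and 3 are proved in Appendix C, and Lemma 4 in Appendix D.

### B. The Long-Run Limit for Offset Systems

**Theorem 2.** *Fix $0\le p<\tau<1/2$.*

*(i) Let $0<\eta\le\tau-p$ and $0<\delta<1$. Let $\ell$ be an integer with $1\le\ell\le\min\{L,n\}$. Every $(L,\lambda)$-secure tolerant offset design satisfies*
$$(L+1-\ell)\left[\Big(1-\frac{10}{\delta\eta^2\ell}\Big)\lambda-1\right]\le\frac{n\,(1-h_b(\tau-\eta))}{1-\delta}.$$

*(ii) For $1\le L\le n$, with constants depending only on $p$ and $\tau$,*
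$$c-O\big(\sqrt{L/n}\big)\le\frac{(L+1)\lambda_{\rm off}(n,L)}{n}\le c+O\big(L^{-1/5}+L/n\big).$$
*In particular, $\lim_{L\to\infty}\Sigma_{\rm off}(L)=1-h_b(\tau)$.*

The proof is in Appendix E. The adversary compromises the devices of Lemma 3 and receives the hint of Lemma 4. It then submits a noisy sample from its posterior distribution of $X$.

The target's data would add little to the adversary's knowledge, so this probe has a small exponent of success even at a slightly reduced threshold. At an offset device, the target's enrollment noise acts as though it had been added to the probe. The total noise level is therefore nearly $\tau$. At that level Lemma 4 makes the distance to $\mathcal A_j$ concentrate, and the probe succeeds with probability near one at the full threshold.

Together with Theorem 1(ii), this shows that $\Sigma_{\rm off}$ is not monotone when $2p(1-p)>\tau$. It starts at $c$, exceeds $c$ at $L=1$, and converges back to $c$.

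### C. Arbitrary Encoders

We now drop the offset structure. In this subsection and in Appendices F–H, bits are written as $\pm1$. Thus $d(C,A)\le\tau n$ means $\langle C,A\rangle\ge\theta n$. The next lemma shows that a tolerant device that rejects random probes must nearly reveal its enrollment to anyone holding a weak hint.

**Lemma 5.** *Suppose a tolerant device with enrollment $A$ and data $S$ accepts a uniformly random probe with probability at most $\theta$. Let $0<s\le1$. Obtain $U$ by flipping each bit of $A$ independently with probability $(1-s)/2$. Then $Y=\mathbb E[A\mid S,U]$ satisfies*
$$\mathbb E\|Y-A\|^2\le8\theta n/s .$$

The proof is in Appendix F. Combining such estimates from several devices bounds the peak.

**Theorem 3.** *Let $\Gamma=\max\{\theta^2,\theta^4/\rho^4\}$. There is an absolute constant $K$ such that, for all $0\le p<\tau<1/2$,*
$$\frac{\Gamma}{64}\le\sup_L\Sigma_{\rm off}(L)\le\sup_L\Sigma_{\rm all}(L)\le K\,\Gamma .$$

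The proof is in Appendix G. Thus noise multiplies the budget by at most the order of $\max\{1,\theta^2/\rho^4\}$, and linear sketches attain this order. After enough compromises, a hint about a single enrollment suffices.

**Theorem 4.** *There is an absolute constant $K'$ such that, if $\theta\le\rho/K'$ and $L\ge K'/\rho^2$, then*
$$c\le\Sigma_{\rm all}(L)\le K'c .$$

The proof is in Appendix H. Our constants $K$ and $K'$ are large, and these two theorems describe scaling only.

**Example 3** (an unbounded rise and fall). Fix $\theta/\rho\in(0,1)$ and let $p\to1/2$. Then $c\to0$, while the peak of $\Sigma_{\rm off}$ stays bounded away from zero. By Theorem 2 this entire gain is eventually lost. If $\theta/\rho\le1/K'$, Theorem 4 shows that no tolerant encoders retain more than a constant multiple of $c$.

**Example 4** (the role of tolerance). Split the coordinates into $b$ equal blocks, and run a separate $(L+1)$-device design on each. The blocks are independent. The resulting $b(L+1)$ devices therefore have the same asymptotic total security as the original design, and their false rejection rates still vanish. This preserves the peak for every $b$. However, each device now guarantees acceptance only for up to $\tau n/b$ errors in its block. So tolerance cannot be replaced by a small false rejection rate in Theorems 2 and 4.

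## V. Conclusions

We asked whether enrollment noise can substitute for linear independence when one biometric is used at many devices. For fuzzy commitment and linear secure sketches with the threshold test, it can do so for a limited time. Sufficiently noisy enrollments raise the total security, possibly by a large factor. As compromises accumulate, the best total returns to the noiseless value $1-h_b(\tau)$. One shared list-decodable code with independent private checks attains that value, and nonlinear or randomized codes cannot improve on it.

Two questions remain open. We have not determined $\Sigma_{\rm off}(L)$ exactly for finite $L$. We also do not know whether the exact limit in Theorem 2 holds for all tolerant encoders. Theorem 4 gives it only up to a constant factor and in part of the parameter range.

## Appendix A: Proof of Lemma 1

Any collection of more than $2^a$ binary vectors contains $a+1$ linearly independent ones. Under a uniformly random matrix, these share a syndrome with probability $2^{-am}$. A union bound over the subsets and their $(a+1)$-tuples shows that the matrix fails with probability at most
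$$2^{bn+(a+1)(m-g)-am}=2^{bn+m-(a+1)g}\le2^{-g}<1. \qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Let $\mathcal B$ be the set of vectors of weight at most $\tau n$, so $|\mathcal B|\le2^{nh_b(\tau)}$. Given $H_0$ with $m\le n$ rows, give each $G_j$ exactly $r=\lfloor(n-m)/(L+1)\rfloor$ rows. Choose all these rows independent modulo the row space of $H_0$. Redundant rows of $H_0$ can be deleted without effect.

Fix a target $j$ and a probe $C$ computed from the other devices. Let $Y$ be an independent uniform vector in the common kernel of $H_0$ and the $G_i$ with $i\ne j$. Then $G_jY$ is uniform. Replacing $X$ by $X\oplus Y$ preserves the distribution of the experiment and leaves the adversary's data unchanged. After this replacement, $C$ is accepted exactly when some $w\in\mathcal B$ satisfies
$$H_0w=H_0(C\oplus A_j),\qquad G_jw=G_j(C\oplus A_j\oplus Y).$$
For each $w$, the second equation holds with probability $2^{-r}$ over $Y$. Therefore
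$$P_{SA}\le2^{-r}\,\mathbb E\,\big|\{w\in\mathcal B:H_0w=H_0(C\oplus A_j)\}\big|. \tag{B.1}$$

(i) Put $a=\lceil\sqrt{n/(L+1)}\rceil$ and $m=\lceil nh_b(\tau)+n/a\rceil$. If $m>n$, the claimed bound is negative and there is nothing to prove. Otherwise apply Lemma 1 to the single set $\mathcal B$, with $b=0$ and $g=n/a$. By (B.1) we achieve
$$\lambda\ge r-a\ge\frac{nc-n/a-1}{L+1}-1-a,$$
which implies the claim.

(ii) Write $D=D(\tau\|q_L)$, so $0<D\le c$. Put $m=\lfloor n(h_b(\tau)+D)\rfloor$ and $g=\lceil\sqrt n\rceil$. For each value $v$ of the other $L$ enrollments, define
$$f_v(y)=\Pr[d(y,A_j)\le\tau n\mid v].$$
By symmetry these functions do not depend on $j$, and $\sum_yf_v(y)=|\mathcal B|$.

Sort $\{0,1\}^n$ by decreasing $f_v$, and cut it into consecutive groups of size $2^{m-g}$. Over all $v$ there are at most $2^{(L+1)n}$ groups. Choose $H_0$ by applying Lemma 1 to them, with $a=\lceil(L+2)\sqrt n\rceil$.

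The maximum of $f_v$ on any group after the first is at most its average on the preceding group. Each coset of $\ker H_0$ meets each group in at most $2^a$ points. So for every $C$,
$$\sum_{z\in\ker H_0}f_v(C\oplus z)\le2^a\Big(\max_yf_v(y)+2^{g-m}|\mathcal B|\Big).$$
The left side is the expected count in (B.1), given $v$ and $C$.

Given $v$, the bits of $A_j$ are independent, so the bitwise best guess maximizes $f_v$. Averaged over $v$, the errors of this guess are i.i.d. Bernoulli($q_L$). The Chernoff bound gives $\mathbb E\max_yf_v(y)\le2^{-nD}$. Also $2^{g-m}|\mathcal B|\le2^{-nD+o(n)}$. Hence
$$\lambda\ge r+nD-o(n)=n\Big(\frac{c-D}{L+1}+D\Big)-o(n).$$
Multiplying by $(L+1)/n$ gives $c+LD$ in the limit. $\blacksquare$

## Appendix C: Proofs of Lemmas 2 and 3

We use two elementary facts. By data processing, for any event $\mathcal E$,
$$D(P\|P')\ge P(\mathcal E)\log_2\frac1{P'(\mathcal E)}-1. \tag{C.1}$$
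If $(V,V')$ is independent of $S$ given $X$, then
$$I(X;S\mid V,V')\le I(X,V';S\mid V)=I(X;S\mid V). \tag{C.2}$$

*Lemma 2.* Number the other devices $\ell+1,\dots,L+1$, and put $V_j=(V,S_{\ell+1},\dots,S_{j-1})$. An adversary who holds $V_j$ can draw $U^*$ from the conditional law of $U$ given $V_j$, and attack device $j$ using $U^*$ as the hint. This succeeds with probability at most $2^{-\lambda}$, whereas the true hint succeeds with probability at least $\pi$.

The divergence of the law of $(V_j,S_j,U)$ from that of $(V_j,S_j,U^*)$ is $I(U;S_j\mid V_j)$. By (C.1), it is at least $\pi\lambda-1$. Summing over $j$ gives
$$(L+1-\ell)(\pi\lambda-1)\le I(U;S_{\ell+1},\dots,S_{L+1}\mid V)\le I(U;X\mid V).\qquad\blacksquare$$

*Lemma 3.* Choose $\ell$ devices greedily, each time taking the one that adds most information about $X$. Let $j$ be a device that was not chosen. By (C.2), each of the $\ell$ increments is at least $I(X;S_j\mid V)$. The increments sum to at most $H(X)=n$. $\blacksquare$

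## Appendix D: Proof of Lemma 4

We optimize the functional of Witsenhausen and Wyner [18]. We then use the duality between divergence contraction and moment inequalities, which goes back to [19]. Write $\nu T$ for the result of adding $W$ to a sample from $\nu$, and put
$$\Psi(\nu)=(1-\delta)H(\nu)-H(\nu T).$$
Among all representations of the law of $X$ as a finite mixture $\sum_uw_u\mu_u$, choose one that maximizes $\sum_uw_u\Psi(\mu_u)$. A maximizer exists because the convex hull of the graph of $\Psi$ is compact. Let $U$ be the mixture index.

(i) Comparison with the trivial mixture gives
$$(1-\delta)I(X;U)\le I(X\oplus W;U)\le I(X\oplus W;X)\le n(1-h_b(t)).$$

(ii) Fix a component $\mu$ of positive weight. Let $\nu$ be supported within the support of $\mu$. For small $\epsilon>0$, write $\mu=\epsilon\nu+(1-\epsilon)\mu_\epsilon$. Then
$$H(\mu)-\epsilon H(\nu)-(1-\epsilon)H(\mu_\epsilon)=\epsilon D(\nu\|\mu)+O(\epsilon^2),$$
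and the same holds after applying $T$. This further splitting cannot increase the objective. Letting $\epsilon\to0$, we obtain
$$D(\nu T\|\mu T)\le(1-\delta)D(\nu\|\mu). \tag{D.1}$$

For the rest of this proof, divergences are in nats. Let $f$ be Lipschitz with mean zero under $\mu T$. Put $\bar f(x)=\mathbb Ef(x\oplus W)$ and, for $\beta>0$,
$$\Lambda(\beta)=\ln\mathbb E_\mu e^{\beta\bar f},\qquad \Lambda_1(\beta)=\ln\mathbb E_{\mu T}e^{\beta f}.$$
The bounded differences inequality [20] gives $\ln\mathbb Ee^{\beta f(x\oplus W)}\le\beta\bar f(x)+n\beta^2/8$ for each $x$. Therefore
$$\Lambda_1(\beta)\le\Lambda(\beta)+n\beta^2/8. \tag{D.2}$$

Recall the variational formula $\ln\mathbb E_\mu e^{g}=\sup_\nu\{\mathbb E_\nu g-D(\nu\|\mu)\}$. Applying it to $\mu T$ and using (D.1) gives
$$\beta\,\mathbb E_\nu\bar f\le\Lambda_1(\beta)+(1-\delta)D(\nu\|\mu).$$
Taking the supremum over $\nu$ and using (D.2), we find
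$$(1-\delta)\,\Lambda\Big(\frac{\beta}{1-\delta}\Big)\le\Lambda(\beta)+\frac{n\beta^2}8 .$$
So $\phi(\beta)=\Lambda(\beta)/\beta$ satisfies
$$\phi(\beta)\le\phi((1-\delta)\beta)+n(1-\delta)\beta/8 .$$
Since $\phi(0+)=0$, iteration gives $\phi(\beta)\le n\beta(1-\delta)/(8\delta)$. By (D.2), $\Lambda_1(\beta)\le n\beta^2/(8\delta)$. The Chernoff bound with $\beta=4\delta\zeta$ completes the proof. $\blacksquare$

## Appendix E: Proof of Theorem 2

(i) Put $t=\tau-\eta\ge p$, and take $V$ from Lemma 3. Apply Lemma 4 to the law of $X$ given each value of $V$. This produces a hint $U$, generated from $(X,V)$, with
$$I(X;U\mid V)\le\frac{n(1-h_b(t))}{1-\delta}. \tag{E.1}$$
Let $R=(V,U)$. Fix an uncompromised device and drop its index, so that $S=(Q,X\oplus E\oplus Z)$. By (C.2), $I(X;S\mid R)\le n/\ell$.

*The attack.* The adversary draws $X'$ from the law of $X$ given $R$ and submits $X'\oplus N$. Here $N$ is an independent i.i.d. Bernoulli($a$) vector, where $p*a=t$. Let $\mathcal Z(Q)$ be the support of $Z$ given $Q$. The set of enrollments consistent with $S$ is $\mathcal A=X\oplus E\oplus Z\oplus\mathcal Z(Q)$. The probe is accepted if $\Delta\le\tau n$, where
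$$\Delta=d(X'\oplus N,\mathcal A)=d\big(X'\oplus N\oplus E,\;X\oplus Z\oplus\mathcal Z(Q)\big).$$
Denote the law of this experiment by $P$.

*Concentration.* Condition on $J=(R,X,Q,Z)$. The set on the right is then fixed, and $X'$ has the law of $X$ given $R$. The vector $N\oplus E$ is i.i.d. Bernoulli($t$) and independent of $X'$. Distance to a fixed set is Lipschitz, so Lemma 4(ii) applies to $\Delta$ and to $-\Delta$. With $M=\mathbb E_P[\Delta\mid J]$ and $B=2\delta\eta^2n/9$, it gives
$$P[\Delta-M\ge\eta n/3]\le e^{-B},\qquad P[M-\Delta\ge\eta n/3]\le e^{-B}. \tag{E.2}$$

*Location of the mean.* We use a change of measure, as in [21]. Define $\tilde P$ in the same way as $P$, except that $X'$ is drawn from the law of $X$ given $(R,S)$. Then
$$D(\tilde P\|P)=I(X;S\mid R)\le n/\ell .$$
By (C.1) and (E.2),
$$\tilde P[M-\Delta\ge\eta n/3]\le\frac{(n/\ell+1)\ln2}{B}. \tag{E.3}$$

Under $\tilde P$, the triple $(X',S,N)$ has the law of $(X,S,N)$. Since $X\oplus E\in\mathcal A$, the distance $d(X\oplus N,\mathcal A)$ is at most the weight of $N\oplus E$. Hoeffding's inequality gives
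$$\tilde P[\Delta\ge(t+\eta/3)n]\le e^{-2\eta^2n/9}\le e^{-B}. \tag{E.4}$$

If $M>(t+2\eta/3)n$, then one of the events in (E.3) and (E.4) occurs. The variable $M$ is a function of $J$, so it has the same law under $P$ and $\tilde P$. Adding the first bound of (E.2), we obtain
$$P[\Delta>\tau n]\le2e^{-B}+\frac{(n/\ell+1)\ln2}{B}\le\frac{(2/e+2\ln2)\,n}{\ell B}\le\frac{10}{\delta\eta^2\ell}.$$
Here we used $e^{-B}\le1/(eB)$ and $\ell\le n$. Lemma 2 and (E.1) now give (i).

(ii) The lower bound is Theorem 1(i). For large $L$, apply (i) with $\delta=\eta=L^{-1/5}$ and $\ell=\lceil L^{4/5}\rceil$. Each of $\ell/L$, $10/(\delta\eta^2\ell)$ and $h_b(\tau)-h_b(\tau-\eta)$ is $O(L^{-1/5})$, and the upper bound follows. For bounded $L$, it follows from $\lambda\le n$ by enlarging the constant. $\blacksquare$

## Appendix F: Proof of Lemma 5

We use the standard bound on the error of least squares by the width of the candidate set. Let $\hat A$ maximize $\langle U,a\rangle$ over $a\in\mathcal A$. Let $F$ be the set of coordinates where $\hat A$ and $A$ differ. Since $A\in\mathcal A$, we have $\sum_{x\in F}U(x)A(x)\le0$.

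The variables $\xi(x)=s-U(x)A(x)$ are i.i.d., have mean zero, lie in $[-2,2]$, and are independent of $(A,S)$. They satisfy
$$s|F|\le\sum_{x\in F}\xi(x)\le\max_{a\in\mathcal A}\sum_x\xi(x)\,\frac{1-a(x)A(x)}2 .$$
The right side is convex in each $\xi(x)$. Its expectation therefore cannot decrease if we replace $\xi(x)$ by $2\sigma(x)$, where the $\sigma(x)$ are independent uniform signs. Put $C(x)=-\sigma(x)A(x)$. Then $C$ is a uniform probe independent of $S$, and
$$s\,\mathbb E|F|\le\mathbb E\max_{a\in\mathcal A}\langle C,a\rangle .$$

The maximum is at most $n$. If it is at least $\theta n$, then $C$ is accepted, which has probability at most $\theta$. Hence $s\,\mathbb E|F|\le2\theta n$. The conditional mean minimizes squared error, so
$$\mathbb E\|Y-A\|^2\le\mathbb E\|\hat A-A\|^2=4\,\mathbb E|F|\le8\theta n/s.\qquad\blacksquare$$

## Appendix G: Proof of Theorem 3

For $k$ enrollments, let $\mu=\mathbb E[X\mid A_1,\dots,A_k]$. By (1) and conditional independence, each coordinate satisfies
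$$\mathbb E\mu(x)^2\le2I\big(X(x);A_1(x),\dots,A_k(x)\big)\le2k\rho^2. \tag{G.1}$$

*Lower bound.* Take $L=\lfloor\theta^2/(8\rho^4)\rfloor$. If $L\ge1$, then (G.1) with $k=L$ gives
$$1-2q_L=\rho\,\mathbb E|\mu(x)|\le\rho^2\sqrt{2L}\le\theta/2 .$$
So $q_L-\tau\ge\theta/4$, and Pinsker's inequality gives $D(\tau\|q_L)\ge\theta^2/8$. Whether or not $L=0$, Theorem 1 now yields
$$\Sigma_{\rm off}(L)\ge(L+1)\theta^2/8\ge\Gamma/64 .$$

*Upper bound.* Fix $L$, and consider tolerant $(L,\lambda)$-secure designs with $n\to\infty$. We may assume $2^{-\lambda}\le\theta$, since bounded $\lambda$ contributes nothing to $\Sigma_{\rm all}(L)$. Put
$$s=768\,\theta,\qquad k=\lceil s^2/\rho^4\rceil .$$
Then $k\theta^2\le(768^2+1)\Gamma$.

Two cases are immediate. If $s>\rho$, then $\Gamma>768^{-4}$, and Lemma 2 with $\ell=0$ and $U=X$ gives $\Sigma_{\rm all}(L)\le1$. If $L+1\le2k$, then (2) gives $\Sigma_{\rm all}(L)\le2k\theta^2$. So assume $s\le\rho$ and $L+1>2k$. In particular, $k\rho^2\le2$.

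Let $V$ be the data of the first $k$ devices. For each of them take $U_i$ and $Y_i$ from Lemma 5, using independent flips. By (1),
$$I(X;U_1,\dots,U_k\mid V)\le kns^2. \tag{G.2}$$

The errors $e_i=Y_i-A_i$ have mean zero and satisfy $\mathbb E\|e_i\|^2\le n/96$. For $i\ne j$,
$$\mathbb E\langle e_i,e_j\rangle=\mathbb E\big\langle\mathbb E[e_i\mid A_i],\,\mathbb E[e_j\mid A_j]\big\rangle\le\rho^2n/96 .$$
The inequality holds because the channel from $A_i$ to $A_j$ multiplies every nonconstant Fourier character by a factor in $[0,\rho^2]$. Since $k\rho^2\le2$, it follows that
$$\mathbb E\Big\|\sum_ie_i\Big\|^2\le kn/32. \tag{G.3}$$

Put $\beta=1/(2\sqrt k)$. The adversary draws the bits of $C$ independently, with means $\sin\big(\beta\sum_iY_i(x)\big)$.

First consider this rule with the true enrollments in place of the $Y_i$:
$$\mathbb E\Big[X(x)\sin\Big(\beta\sum_iA_i(x)\Big)\Big]=\operatorname{Im}\,(\cos\beta+\mathrm i\rho\sin\beta)^k .$$
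This complex number has modulus at least $\cos^k\beta\ge7/8$. Its argument is $k\arctan(\rho\tan\beta)$, which lies between $k\rho\beta$ and $k\rho\tan\beta<1$. Using $\sin y\ge2y/\pi$ on $[0,\pi/2]$, its imaginary part is at least $\rho\sqrt k/4$.

Now replace $A_i$ by $Y_i$. Given $A_1,\dots,A_k$, the $Y_i$ are independent of $X$, so we may substitute $\mu$ for $X$ in these correlations. The sine is 1-Lipschitz. By Cauchy–Schwarz, (G.1) and (G.3), the loss summed over all coordinates is at most
$$\beta\sqrt{kn/32}\,\sqrt{2k\rho^2n}=n\rho\sqrt k/8 .$$
Thus $\mathbb E\langle C,X\rangle\ge n\rho\sqrt k/8$.

For $j>k$, put $T=\langle C,A_j\rangle$. Then
$$\mathbb ET\ge n\rho^2\sqrt k/8\ge2\theta n .$$
Given $(A_1,\dots,A_k,C)$, the bits of $A_j$ are independent with means $\rho\mu(x)$. So for large $n$,
$$\mathbb ET^2\le n+\rho^2n\,\mathbb E\|\mu\|^2\le3k\rho^4n^2 .$$
By Cauchy–Schwarz, $\mathbb ET/2\le\big(\mathbb ET^2\cdot\Pr[T\ge\mathbb ET/2]\big)^{1/2}$. Hence $T\ge\theta n$, and $C$ is accepted, with probability at least $1/768$.

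Lemma 2 and (G.2) give $(L+1-k)(\lambda/768-1)\le kns^2$. Since $L+1>2k$, we conclude that $\Sigma_{\rm all}(L)\le1536\,ks^2$. This is at most an absolute constant times $\Gamma$. $\blacksquare$

## Appendix H: Proof of Theorem 4

The lower bound is Theorem 1(i). For the upper bound we use a decoupling inequality of the kind in [22]. Suppose that, given $J$, the vector $\xi$ has independent mean-zero coordinates, each confined to an interval of length two. Then any finite-valued random vector $v$ satisfies
$$\mathbb E\langle\xi,v\rangle\le\sqrt{2\,\mathbb E\|v\|^2\;I(\xi;v\mid J)}. \tag{H.1}$$
To see this, consider $\exp(\beta\langle\xi,v\rangle-\beta^2\|v\|^2/2)$. By Hoeffding's lemma, its mean is at most one when $\xi$ and $v$ are drawn independently given $J$. The variational formula then gives
$$\beta\,\mathbb E\langle\xi,v\rangle-\beta^2\,\mathbb E\|v\|^2/2\le I(\xi;v\mid J)\ln2 .$$
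Optimizing over $\beta$ proves (H.1).

As in Appendix G, assume $2^{-\lambda}\le\theta$ and put $s=768\,\theta$. Let $\varepsilon=1/96$ and $\ell=\lceil192/\rho^2\rceil$. If $K'$ is large enough, the hypotheses imply $s^2\le\rho^2/192$ and $L-\ell\ge(L+1)/2$.

Take $V$ from Lemma 3. Compromise one more device, with enrollment $A$ and data $S$, and take $U$ and $Y$ from Lemma 5. Then $\mathbb E\|Y-A\|^2\le\varepsilon n$ and $I(X;U\mid V,S)\le ns^2$. Hence
$$I_0:=I(X;S,U\mid V)\le n/\ell+ns^2\le\varepsilon\rho^2n .$$

The adversary submits a sample $X'$ from the law of $X$ given $(V,S,U)$. Thus $(X',V,S,U)$ has the law of $(X,V,S,U)$, and
$$I(X';X,A,S,U\mid V)=I(X';S,U\mid V)=I_0. \tag{H.2}$$
We correlate $X'$ with each term of the identity
$$\rho X=Y-(Y-A)-(A-\rho X).$$

First, since $\mathbb E[X\mid A,S,U]=\rho A$,
$$\mathbb E\langle X',Y\rangle=\mathbb E\langle X,Y\rangle=\rho\,\mathbb E\|Y\|^2\ge(1-\varepsilon)\rho n .$$

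Second, $X'$ is uniform. By (1) and (H.2),
$$I(X';Y-A)\le I(V;A,S,U)+I(X';A,S,U\mid V)\le I(X;A)+I_0\le2\rho^2n .$$
So (H.1), with $\xi=X'$, gives $\mathbb E\langle X',Y-A\rangle\le2\sqrt\varepsilon\,\rho n$.

Third, $A$ and $V$ are independent given $X$. By (H.2),
$$I(A;X'\mid X)\le I(A;X'\mid X,V)\le I_0 .$$
So (H.1), with $\xi=A-\rho X$ and $J=X$, gives $\mathbb E\langle X',A-\rho X\rangle\le\sqrt{2\varepsilon}\,\rho n$.

Combining the three bounds,
$$\mathbb E\langle X',X\rangle\ge\big(1-\varepsilon-2\sqrt\varepsilon-\sqrt{2\varepsilon}\big)n\ge n/2 .$$
Since $\langle X',X\rangle\le n$, we have $\langle X',X\rangle\ge n/4$ with probability at least $1/3$. Given such a pair $(X',X)$ and any remaining device $j$, the variable $\langle X',A_j\rangle$ has mean at least $\rho n/4>\theta n$ and variance at most $n$. So for large $n$, each remaining device accepts $X'$ with probability at least $1/4$.

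Apply Lemma 2 with the $\ell+1$ compromised devices and the hint $U$. It gives $(L-\ell)(\lambda/4-1)\le ns^2$. Therefore
$$\Sigma_{\rm all}(L)\le8s^2\le16\cdot768^2\,c .\qquad\blacksquare$$
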